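# Trading on the Last Three Moves in Markovian Price Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *chart rules*, trading strategies whose position is a fixed function of the last $w$ price moves, in the Kakade–Kearns model, where every price has its own unknown bias. Our main result is that one explicit rule with $w=3$ is universally profitable. It earns $\Omega(v^4)$ per step whenever a trader who knows all the biases earns $v$. No rule with $w=2$ is universally profitable, and no fixed window improves the exponent. More generally, for $3\le w\le v^{-2}$ the best guarantee is $\Theta(\min\{w^{3/2}v^4,\ w^{1/4}v^2\})$.

## 1 Introduction

We ask how much of a price chart a trader must see in order to profit from it. The setting is that of Kakade and Kearns [2005]: the price moves up or down by one unit, with a bias that is an arbitrary unknown function of the current price. They gave a strategy that earns about $v^3/16$ per step whenever the optimal informed strategy earns $v$. It keeps a record for every price ever visited, watches for long trends, and arbitrates between the two with an experts algorithm.

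Our main result is that the following rule is already universally profitable.

> **The zigzag rule.** Trade in the direction of the move before last. Hold a full share if the last three moves alternated, and a fifth of a share otherwise.

Up to a bounded boundary term, its expected total profit is a sum of squares in every market of the model. We show that this sum cannot be small unless the informed trader also earns little.

One motivation for the question is technical analysis. It is among the reasons Kakade and Kearns give for their model, but its practitioners respond to short patterns in fixed ways and do not estimate a bias at each price. There is good reason to expect such rules to fail. A trend rewards following recent moves, while support and resistance levels reward opposing them, and a few moves give almost no evidence of which market one is in. This conflict does defeat every rule that sees two moves. For longer windows it cancels all profit of order $v^2$, but a term of order $v^4$ survives.

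We also determine how the guarantee grows with the window, up to the length $v^{-2}$ at which a trend of strength $v$ becomes visible. A window of order $v^{-2/3}$ is necessary and sufficient to match the order $v^3$ that Kakade and Kearns obtain from the whole history. Longer windows improve on it.

Section 2 gives the definitions, and Section 3 discusses earlier work. Section 4 states and proves the main results. In Section 5 we let the bias depend on recent moves as well as on the price.

## 2 Model and Definitions

A *market* is a vector of biases $b=(b_p)_{p\in\mathbb Z}$ in $[-1,1]$. (In the notation of Kakade and Kearns, $b_p=2\epsilon(p)$.) The price starts at $p_1=0$, and the moves $x_t=p_{t+1}-p_t$ satisfy

$$\Pr[x_t=\pm1\mid\text{past}]=(1\pm b_{p_t})/2. \tag{1}$$

A strategy $A$ chooses a position $a_t\in[-1,1]$ before seeing $x_t$. There are no transaction costs. The per-step profits of $A$ and of the optimal informed strategy are

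$$V(A,b,T)=\frac1T\,\mathbf E\sum_{t\le T}a_tx_t,\qquad V^*(b,T)=\frac1T\,\mathbf E\sum_{t\le T}|b_{p_t}|.$$

A *chart rule with window $w$* is a function $f:\{\pm1\}^w\to[-1,1]$. It holds $f(x_{t-w},\dots,x_{t-1})$ shares at times $t>w$, and nothing earlier. It knows neither the time nor the price level. The best guarantee for such rules is

$$\Phi_w(v)=\sup_f\ \liminf_{T\to\infty}\ \inf\{V(f,b,T):V^*(b,T)\ge v\},\qquad 0<v\le1.$$

Throughout, $T\ge2$, and $c,C$ are positive absolute constants whose values may change. Subscripts on $O(\cdot)$ list the parameters on which it depends. Terms $o(1)$ vanish as $T\to\infty$, uniformly in $b$. We write $\mathbf E_p$ for expectation in the market started at $p$, and $\mathbf E^\circ$ for expectation under fair coin flips.

It will be useful to stop trading after a random number $\nu\le T$ of moves. We require that the event $\{t\le\nu\}$ be known before $x_t$ is revealed, in some filtration for which (1) holds. Let $\pi_p$ be the expected number of times $t\le\nu$ with $p_t=p$, and set

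$$N=\sum_p\pi_p,\qquad R=\sum_p\pi_p|b_p|,\qquad N\beta^2=\sum_p\pi_pb_p^2,\qquad \Pi(A)=\mathbf E\sum_{t\le\nu}a_tx_t .$$

Thus $R$ is the informed trader's total profit, and $R\le N\beta$. A rule is *safe* if $\Pi$ is bounded below by a constant that depends only on the rule.

Finally, a *contract* is a function $F$ of $m$ consecutive moves with $\mathbf E^\circ F=0$. Its Doob martingale under fair flips gives a pathwise identity $F=\sum_{i\le m}\Delta_i(x_1,\dots,x_{i-1})x_i$. We call the $\Delta_i$ its *hedge*. Suppose $\sum_i\|\Delta_i\|_\infty\le L$. Starting $1/L$ units of the hedge at every step is then a chart rule with window $m-1$, and

$$\Pi=\frac1L\sum_p\pi_p\,\mathbf E_pF+O_m(1). \tag{2}$$

We call this *rolling* the contract.

## 3 Related Models and Strategies

The closest work is Kakade and Kearns [2005], which supplies the model and the benchmark. Section 4.4 borrows their observation that samples too small to identify any one bias still give an advantage on average.

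Technical rules have been evaluated on historical data (Brock et al. [1992]) and optimized in parametric drift models (Lorig et al. [2017]). Sharan et al. [2018] show that short windows predict hidden Markov models well, but their predictor depends on the model. For arbitrary sequences, Kapralov and Panigrahy [2011] give strategies that lose almost nothing and compete with the best constant position. Our benchmark may take a different position at every price.

Several of our tools are classical. The replication behind (2) goes back to Cover [1965] and Cox et al. [1979]. Weights of closed walks are among the invariants that decide when two Markov chains have the same bridges (Conforti and Léonard [2015]; see also Fitzsimmons [1998]). Our squaring device is the familiar positive correlation of conditionally i.i.d. trials, applied to excursions in the spirit of Diaconis and Freedman [1980]. The coarse charts of Section 4.5 are a version of the traders' Renko charts (Nison [1994]). We know of no earlier fixed-window rule that is universally profitable in this model, and of no earlier bounds on $\Phi_w$.

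## 4 Main Results

The basic idea is that a price which returns to its starting point faces the same biases again. Two consecutive loops are therefore two independent trials of one experiment. By trading on their product we can earn the *square* of the amount by which a loop's probability differs from its fair value, without knowing the sign of that amount. The work lies in showing that a profitable market must have unfair loops.

Let $A_{\rm zig}$ denote the zigzag rule.

**Theorem 1** *(Three Moves) For all $b$ and $T$,*

$$V(A_{\rm zig},b,T)\ \ge\ c\,V^*(b,T)^4-C/T.$$

*For every chart rule $f$ with window 2, there is a market with $\lim_T V^*(b,T)>0$ and $\lim_T V(f,b,T)\le0$.*

**Theorem 2** *(Longer Windows) For $3\le w\le v^{-2}$,*

$$c\min\{w^{3/2}v^4,\ w^{1/4}v^2\}\ \le\ \Phi_w(v)\ \le\ C\min\{w^{3/2}v^4,\ w^{1/4}v^2\}.$$

The rule in Theorem 1 has no parameters, and its guarantee holds at all horizons at once. By Theorem 2, no fixed window gives a better exponent, even if the rule is tuned to $v$. The value of history changes at $w=v^{-8/5}$. Below this length the obstacle is the conflict between trends and mean reversion, and above it the obstacle is the small number of visits to each price. The guarantee has order $v^2$ at $w=v^{-4/3}$ and order $v^{3/2}$ at $w=v^{-2}$.

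Section 4.1 analyzes the zigzag rule, and Section 4.2 proves all the negative statements. Sections 4.3–4.6 construct the rules for Theorem 2.

### 4.1 A Zigzag Strategy

**Lemma 3** *Let $\sigma\le m$ be a stopping time of the moves. Let $Y\in[0,1]$ be determined by the first $\sigma$ moves, and vanish unless they sum to zero. Let $Y'$ be the same function of the subsequent moves, and let $y=\mathbf E^\circ Y$. Then the contract $F=Y(Y'-y)-y(Y-y)$ satisfies*

$$\mathbf E_pF=(\mathbf E_pY-y)^2.$$

*Any uniform bound on the hedge of $Y-y$ also bounds the hedge of $F$.*

Proof: When $Y\neq0$ the price is back at $p$, so $\mathbf E_p[YY']=(\mathbf E_pY)^2$. The hedge of $F$ is $-y$ times that of $Y-y$ up to time $\sigma$, and $Y$ times that of $Y'-y$ afterwards. $\square$

Define the *defect* of the edge $(p,p+1)$ by

$$W_p=(1+b_p)(1-b_{p+1})-1=b_p-b_{p+1}-b_pb_{p+1}.$$

From $p$, the loops up–down and down–up have probabilities $(1+W_p)/4$ and $(1+W_{p-1})/4$. Put

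$$\mu_p=(\pi_p+\pi_{p+1})/2,\qquad N\omega^2=\sum_p\mu_pW_p^2 .$$

Apply Lemma 3 to the indicators of these two loops. With $z_t^\pm=\pm(x_t-x_{t+1})-x_tx_{t+1}$, it says that $(z^\pm_t+1)z^\pm_{t+2}-z^\pm_t$ has conditional mean $W_{p_t}^2$ or $W_{p_t-1}^2$, respectively. When we sum over $t\le\nu$, the terms $z^\pm_{t+2}-z^\pm_t$ telescope. Also

$$\tfrac12(z_t^+z_{t+2}^++z_t^-z_{t+2}^-)=(x_t-x_{t+1})(x_{t+2}-x_{t+3})+x_tx_{t+1}x_{t+2}x_{t+3}.$$

Group the monomials in the sum by their last factor. Apart from boundary terms, the coefficient of $x_t$ is

$$2x_{t-2}-x_{t-1}-x_{t-3}+x_{t-1}x_{t-2}x_{t-3}.$$

This equals $5x_{t-2}$ if the three moves alternate, and $x_{t-2}$ otherwise. Hence

$$\Pi(A_{\rm zig})=N\omega^2/5+O(1), \tag{3}$$

and the rule is safe.

To compare $\omega$ with $\beta$ we use the expected net number of crossings of $(p,p+1)$:

$$J_p=\tfrac12\pi_p(1+b_p)-\tfrac12\pi_{p+1}(1-b_{p+1})=\begin{cases}\Pr[p_{\nu+1}>p],&p\ge0,\\-\Pr[p_{\nu+1}\le p],&p<0.\end{cases} \tag{4}$$

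The sequence $j_p=|J_p|$ has total variation at most 2. Let $\pi'_p$ be the value of $\pi$ at the endpoint of $(p,p+1)$ nearer to 0, so that $j_p\le\pi'_p\le2\mu_p$. We read $0/0$ as 0.

**Lemma 4** $\ \sum_p j_p^2/\pi'_p\le C(N\beta^2+\log T)$.

Proof: By symmetry it suffices to treat $p\ge0$. Let $u_p=\frac12\pi_p(1+b_p)+1/T$ and $r=j_p/u_p\le1$. By (4), $u_{p+1}-u_p+j_p=\pi_{p+1}b_{p+1}$. The inequality $\log x\le x-1$ then gives

$$j_p^2/u_p+j_p\log(u_{p+1}/u_p)\le r\,\pi_{p+1}b_{p+1}.$$

If $b_{p+1}\ge1/2$, the right side is at most $2\pi_{p+1}b_{p+1}^2$. Otherwise $J_p\ge0$ implies $\pi_{p+1}\le4u_p$, and the right side is at most

$$\pi_{p+1}\big(r^2/8+2b_{p+1}^2\big)\le j_p^2/(2u_p)+2\pi_{p+1}b_{p+1}^2.$$

Summing, and writing $e=p_{\nu+1}$, we obtain

$$\sum_{p\ge0}\frac{j_p^2}{2u_p}\le2N\beta^2+\mathbf E\big[\log(u_0/u_e);\,e>0\big]\le2N\beta^2+\log(1+T^2).$$

If $\pi_p\ge1/T$, then $u_p\le2\pi_p$. The other terms $j_p^2/\pi_p$ are each at most $1/T$, and at most $T$ of them are nonzero. $\square$

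When $N\beta^2\ge\log T$, Lemma 4 and Cauchy–Schwarz give

$$\sum_p j_p\le CN\beta,\qquad \sum_pj_p|W_p|\le CN\beta\omega. \tag{5}$$

**Lemma 5** *If $N\beta^2\ge\log T$, then*

$$N\beta^3\le C\Big(\beta\,\Big|\sum_p\mu_pW_p\Big|+\Big|\sum_pj_pW_p\Big|+N\omega^2+1\Big).$$

Proof: Equation (4) gives

$$\pi_p(1+W_p)=\pi_{p+1}(1-b_{p+1})^2+2J_p(1-b_{p+1}),$$
$$\pi_{p+1}(1+W_p)=\pi_p(1+b_p)^2-2J_p(1+b_p).$$

Adding these and summing over $p$ yields

$$N\beta^2=\sum_p\mu_pW_p+\sum_pJ_p(b_p+b_{p+1}). \tag{6}$$

Next, $(b_p+b_{p+1})^2\le6b_pb_{p+1}+6W_p^2$. If $b_pb_{p+1}\ge0$, this follows by writing the left side as $(W_p+b_pb_{p+1})^2+4b_pb_{p+1}$. If $b_pb_{p+1}<0$, it follows from $|W_p|\ge\max(|b_p|,|b_{p+1}|)$.

Substitute $b_pb_{p+1}=(b_p-b_{p+1})-W_p$ and sum by parts against $j$. This gives

$$\sum_pj_p(b_p+b_{p+1})^2\le6\Big|\sum_pj_pW_p\Big|+12N\omega^2+12.$$

One of the two sums in (6) is at least $N\beta^2/2$. If it is the first, we are done. If it is the second, Cauchy–Schwarz and (5) show that the left side of the last display is at least $cN\beta^3$. $\square$

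Now take $\nu=N=T$. If $T\beta^3$ exceeds a large constant, then $T\beta^2\ge\log T$. Lemma 5 and (5) then give $\beta^3\le C(\beta\omega+\omega^2)$, so $\omega\ge c\beta^2$. Otherwise $\beta^4\le C/T$. In both cases

$$\omega^2\ge c\beta^4-C/T. \tag{7}$$

Since $\beta\ge V^*$, equations (3) and (7) prove the first statement of Theorem 1.

### 4.2 Hard Markets

**Theorem 6** *(Upper Bounds) For all $w$ and $v$, we have $\Phi_w(v)\le Cw^{3/2}v^4$ and $\Phi_w(v)\le Cw^{1/4}v^2$. Moreover, the second statement of Theorem 1 holds.*

Proof: For even $M$, consider three markets. Two are the constant trends $b\equiv\pm M^{-1/2}$. The third is the Ehrenfest urn, with $b_p=-2p/M$ for $|p|\le M/2$. Its price is half the sum of $M$ signs, of which a uniformly chosen one is flipped at each step. Time averages converge to their stationary values, and in stationarity the signs are independent and fair. A sum of $n$ fair signs has mean absolute value at least $\sqrt{n/3}$, so $\lim V^*\ge(3M)^{-1/2}$ in all three markets.

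For a set $I$ of times let $x_I=\prod_{t\in I}x_t$. Averaged over the two trends, $\mathbf Ex_I$ is $M^{-r}$ if $|I|=2r$, and 0 if $|I|$ is odd.

In the stationary urn, condition on which signs are chosen. Then $x_I$ has mean zero unless the times in $I$ can be paired so that each pair chooses the same sign. Hence odd moments vanish, and $|\mathbf Ex_I|\le(2r-1)!!\,M^{-r}$ when $|I|=2r$. For pairs, counting the intervening flips gives

$$\mathbf E\,x_tx_{t+d}=-M^{-1}(1-2/M)^{d-1}.$$

*Two moves.* Write the rule as $\alpha_0+\alpha_1x_{t-1}+\alpha_2x_{t-2}+\alpha_3x_{t-1}x_{t-2}$. Its limiting profit is $(\alpha_1+\alpha_2)/M$ on average over the trends, and $-(\alpha_1+\alpha_2)/M+2\alpha_2/M^2$ in the urn. If $\alpha_1+\alpha_2\le0$, it fails in one of the trends. Otherwise it loses in the urn for large $M$.

*The first bound.* The trend $b\equiv v$ shows that $\Phi_w(v)\le v$, so we may assume $w\le v^{-2}/16$. Choose an even $M\in[v^{-2}/8,v^{-2}/4]$. Then $w\le M/2$, and all three markets have $\lim V^*>v$.

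Expand the rule as $\sum_I\hat f(I)x_I$, where $\sum_I\hat f(I)^2\le1$. Add its limiting profit in the urn to its average limiting profit in the trends. By Cauchy–Schwarz, the square of the total is at most

$$\sum_{d\le w}\Big(\frac{2d}{M^2}\Big)^2+\sum_{r\ge2}\binom w{2r-1}\Big(\frac{2(2r-1)!!}{M^r}\Big)^2\le\frac{4w^3}{M^4}+\sum_{r\ge2}\frac{8r\,w^{2r-1}}{M^{2r}}\le\frac{Cw^3}{M^4}.$$

So the rule earns at most $Cw^{3/2}v^4$ in one of the three markets.

*The second bound.* We may assume $\delta=3v\le1/2$. Take independent fair signs $\xi_1,\dots,\xi_L$, with $L$ large, and extend them periodically. Give the edge $(p,p+1)$ conductance $1+\delta\xi_p$. The resulting walk has $b_p=\delta(\xi_p-\xi_{p-1})/2$. Modulo $L$ it is reversible, with weights $g_p=1+\delta(\xi_p+\xi_{p-1})/2$, and $g_p=1$ wherever $b_p\ne0$.

Let $\bar g$ be the average weight, and let $\tilde f=f(-x_w,\dots,-x_1)$. By time reversal and translation invariance, the limiting profit $V_\infty$ of $f$ satisfies

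$$\mathbf E_\xi[\bar gV_\infty]=\tfrac\delta2\,\mathbf E_\xi\big[(\xi_0-\xi_{-1})\,\mathbf E_0\tilde f\,\big].$$

Each price $q$ is visited at most $3\sqrt w$ times in expectation in $w$ steps. To see this, let $h(p+1)-h(p)=1/(1+\delta\xi_p)\in[2/3,2]$, so that $h(p_t)$ is a martingale. The submartingale $|h(p_t)-h(q)|$ gains at least $2/3$ at each visit to $q$, and its total expected gain is at most $2\sqrt w$.

Flipping $\xi_0$ or $\xi_{-1}$ changes at most two reachable biases, each by $\delta$. The relative entropy between the two laws of the first $w$ moves is therefore at most $C\delta^2\sqrt w$. By Pinsker's inequality, $\mathbf E_0\tilde f$ changes by at most $C\delta w^{1/4}$. Thus $\mathbf E_\xi[\bar gV_\infty]\le Cw^{1/4}v^2$.

As $L\to\infty$, we have $\bar g\to1$ and $\lim_TV^*\to3v/2$ in probability. All these quantities are bounded, so some $\xi$ has both $\lim_T V^*>v$ and $V_\infty\le Cw^{1/4}v^2$. $\square$

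### 4.3 A Long-Loop Strategy

A loop of length $m$ accumulates about $m$ defects, so its squared unfairness can be $m^2$ times that of a short loop. Rolling it will cost only a factor $\sqrt m$. We must show that cancellation among the defects cannot destroy this gain.

**Theorem 7** *(Long-Loop Strategy) There is an absolute constant $m_0$ with the following property. For each $m\ge m_0$ there is a safe rule $A_{\rm loop}(m)$ with window $2m$ such that, for all $0<\theta\le m^{-4}$,*

$$\Pi(A_{\rm loop}(m))\ge c\,m^{3/2}\theta^3(R-\theta N)-O_m(\log T).$$

Proof: Let $\sigma$ be the number of moves until the $\lceil\sqrt m\rceil$-th return to the starting price, capped at $m$. Let $Y=1-\sigma/m$. Under fair flips, the uncapped time divided by $m$ converges to a law with positive density on $(0,\infty)$. So $\alpha=\mathbf E^\circ[Y\sigma]/2\ge cm$ for large $m$.

The hedge of $Y-\mathbf E^\circ Y$ is zero at the starting price, by symmetry. At distance $d\ge1$, the uncapped time remaining from $d+1$ is distributed as that from $d-1$ plus an independent time $\tau$ to descend two levels. Since $\Pr^\circ[\tau>t]\le C/\sqrt t$, the hedge is at most $\mathbf E^\circ\min(1,\tau/m)\le C/\sqrt m$ in absolute value.

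We may therefore roll the contract of Lemma 3 with $L=C\sqrt m$. Let $A_{\rm loop}(m)$ be the average of this rule and $A_{\rm zig}$. Put $H_p=(\mathbf E_pY-\mathbf E^\circ Y)/\alpha$ and $N\eta^2=\sum_p\pi_pH_p^2$. By (2) and (3),

$$\Pi(A_{\rm loop}(m))\ge cN(m^{3/2}\eta^2+\omega^2)-O_m(1). \tag{8}$$

The rule is thus safe. Since $R\le N\beta$, this proves the theorem unless $\beta\ge\theta$ and $N\beta^3\ge C_1m\log T$, where $C_1$ is a large constant. Assume both.

A loop from $p$ that crosses the edge $(p+i,p+i+1)$ exactly $\chi_i$ times in each direction has probability $2^{-\sigma}\prod_i(1+W_{p+i})^{\chi_i}$. The numbers $\kappa_i=\mathbf E^\circ[Y\chi_i]/\alpha$ form a probability vector on $|i|<m$, and

$$\Big|H_p-\sum_i\kappa_iW_{p+i}\Big|\le Cm\max_{|i|<m}W_{p+i}^2. \tag{9}$$

If all these defects have size at most $1/m$, (9) follows by expanding the product. Otherwise it follows from $|H_p|\le C/m$.

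Let $\hat\mu_p=\min_{|i|\le m}\pi_{p+i}$ and $\hat\jmath_p=\min_{|i|\le m}j_{p+i}$. For $g\in\{\mu,j\}$ and $|i|<m$ we have $\hat g_p\le g_{p+i}\le2\mu_{p+i}$. So (9) gives

$$\sum_pg_pW_p=\sum_p\hat g_pH_p+O(m^2N\omega^2)+\sum_i\kappa_i\sum_p(g_{p+i}-\hat g_p)W_{p+i}.$$

For $g=j$, the first sum on the right has size at most $CN\beta\eta$, by Lemma 4 and $\hat\jmath_p\le\min(j_{p-1},j_p)$. The last sum is $O(m)$, since $j$ has total variation at most 2.

For $g=\mu$, the first sum has size at most $N\eta$. By (4) and (5), $\pi$ has total variation at most $CN\beta$. Hence $\sum_p(\mu_{p+i}-\hat\mu_p)\le CmN\beta$, and by Cauchy–Schwarz the last sum has size at most $CN\omega\sqrt{m\beta}$.

Lemma 5 now yields

$$\beta^3\le C\big(\beta\eta+m^2\omega^2+\sqrt m\,\beta^{3/2}\omega\big),$$

where the choice of $C_1$ absorbs the term $O(m/N)$. Thus $\eta\ge c\beta^2$ or $\omega^2\ge c\beta^3/m^2$. As $\theta\le\min(\beta,m^{-4})$, in either case the main term of (8) is at least $cNm^{3/2}\theta\beta^3\ge cm^{3/2}\theta^3R$. $\square$

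### 4.4 A Majority Strategy

Defects that alternate rapidly can cancel along a long loop. We exploit them by comparing the two shortest loops at a price. The difference and the sum of their probabilities are

$$D_p=(W_p-W_{p-1})/4,\qquad\rho_p=(2+W_p+W_{p-1})/4.$$

Let $S=\sum_p\pi_p|D_p|$.

**Theorem 8** *(Majority Strategy) For each $m\ge2$ there is a rule $A_{\rm maj}(m)$ with window $2m$ whose profit satisfies $\Pi\ge N\omega^2/10-O_m(1)$ and, for all $0<\lambda\le1$,*

$$S\le C\,\Pi/\lambda+C\lambda\big(m^{-1/4}N+m^{1/4}R\big)+O_{m,\lambda}(1).$$

Proof: Consider the following contract. Watch $m$ moves, and let $q$ be the price reached. Let $X$ be the number of two-step loops based at $q$ in the watched path. Let $\zeta\in\{-1,0,1\}$ be the sign of the number of up–down loops among them minus the number of down–up loops. The payoff is $\zeta(x_{m+1}-x_{m+2})/2$. Roll this contract with $L=1$, and average with $A_{\rm zig}$.

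Condition on the watched path except for the orientations of these $X$ loops. The orientations are independent signs with mean $D_q/\rho_q$. The sign of a sum of $X$ independent signs with mean $\gamma\ge0$ has mean at least $c\min(1,\gamma\sqrt X)$. So the conditional expected payoff is at least $c|D_q|\min(1,|D_q|\sqrt X)\ge0$. With (3), this proves the first claim.

For the second, we use

$$|D_q|\le\lambda^{-1}\Big(|D_q|\min(1,|D_q|\sqrt X)+W_q^2+W_{q-1}^2\Big)+\frac{\lambda\,\mathbf 1\{\rho_q\ge1/4\}}{\sqrt{X+1}}. \tag{10}$$

If $\rho_q<1/4$, this holds because $W_q^2+W_{q-1}^2\ge1/2\ge|D_q|$. Otherwise it follows by distinguishing whether $|D_q|\sqrt{X+1}\ge\lambda$.

Sum (10) over $m<t\le\nu$, with $q=p_t$ and $X=X_t$ computed from the preceding $m$ moves. Shifting time by $m$ changes only boundary terms. So the first term on the right contributes at most $C\Pi/\lambda+O_{m,\lambda}(1)$ in expectation.

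For the last term, divide time into blocks of length $m$, and condition on the past at the start of a block. Let $U$ be the number of distinct prices in the block. The indicator in (10) is at most $4\Pr[p_{t+2}=p_t\mid\text{past}]$. At the start of the block's $i$-th two-step loop based at a given price, $X_t+1\ge i$. The expected sum over the block is therefore at most

$$8\lambda\,\mathbf E\sum_q\sqrt{\#\{\text{visits to }q\}}\le8\lambda\,\mathbf E\sqrt{mU}\le4\lambda\big(m^{3/4}+m^{1/4}\mathbf EU\big).$$

Subtracting the drift from the price and applying Doob's inequality gives $\mathbf EU\le5\sqrt m+\mathbf E\sum_{t\in\text{block}}|b_{p_t}|$. Summing over the blocks begun by time $\nu$ completes the proof. $\square$

### 4.5 Coarser Charts

Theorem 7 is useful only when $m$ is a small power of $1/v$. To reach longer windows we apply it to a coarser chart. For fixed $T$, both $V$ and $V^*$ are continuous in $b$, so we may assume that all $|b_p|<1$.

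Let $G$ be one of the $k$ cosets of $k\mathbb Z$, which we call *grids*. After the price first meets $G$, call each passage to a different point of $G$ a *brick*. The bricks are the moves of another market, on $G$. Its horizon $\nu$ is the number of bricks begun by time $T$, which is admissible in the sense of Section 2.

The starting point of this market is random. However, Theorems 7 and 8 apply conditionally on the path up to that point. They are linear in $N,R,S,N\omega^2,\Pi$, so they survive averaging. Writing $\langle\cdot\rangle$ for the average over the $k$ grids, set

$$n_k=\frac{k^2\langle N\rangle}T,\quad r_k=\frac{k\langle R\rangle}T,\quad s_k=\frac{k\langle S\rangle}T,\quad e_k^2=\frac{k\langle N\omega^2\rangle}T,\quad P_k(f)=\frac{k\langle\Pi(f)\rangle}T .$$

In particular $n_1=1$ and $r_1=V^*$. The next lemma bounds the informed profit lost by coarsening in terms of the quantity controlled by Theorem 8.

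**Lemma 9** $\ r_{2k}\ge r_k-s_k-o(1)$ *and* $\sqrt{n_{2k}}\le\sqrt{n_k}+\sqrt k\,e_k/2+o(1)$.

Proof: Split $G$ into two grids $G',G''$ of spacing $2k$. Let $b,\pi,\rho,D$ refer to the market on $G$. From $q\in G'$, the next two $G$-bricks complete a $G'$-brick with probability $1-\rho_q$. The probability of up–up minus that of down–down is $b_q-D_q$. So the bias of $G'$ at $q$ is $(b_q-D_q)/(1-\rho_q)$.

Counting the successful attempts begun by time $T$ misses at most one $G'$-brick. Hence

$$R_{G'}=\sum_{q\in G'}\pi_q|b_q-D_q|+O(1),\qquad N_{G'}=\sum_{q\in G'}\pi_q(1-\rho_q)+O(1).$$

Adding the same identities for $G''$ gives

$$R_{G'}+R_{G''}\ge R_G-S_G-O(1),\qquad N_{G'}+N_{G''}\le\tfrac12N_G(1+\omega_G)+O(1).$$

Averaging over $G$ proves the first claim. By Cauchy–Schwarz it also gives $n_{2k}\le n_k+e_k\sqrt{kn_k}+o(1)$, which implies the second. $\square$

Bricks can take arbitrarily long, so a rule on bricks is not yet a chart rule. But slow bricks mean an unusually quiet price, and insurance against that event is cheap.

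**Lemma 10** *For every rule $f$ with window $m$ and every $k\ge1$, there is a chart rule with window $128mk^2$ whose per-step profit is at least $P_k(f)/9-e^{-cm}-o(1)$.*

Proof: Let $L=64mk^2$. For each grid, the ideal strategy applies $f$ to the last $m$ completed bricks and holds that position throughout the current brick. The average of these strategies over the grids earns $P_k(f)+o(1)$.

At time $t>2L$, form the bricks of the path $p_{t-2L},\dots,p_t$, starting from its first visit to the grid. These are the most recent true bricks. Call $t$ *blind* if there are fewer than $m$ of them. Follow the ideal strategy, but hold nothing at blind times. The average over all $k$ grids does not depend on the price level, so it is a chart rule $A_1$ with window $2L$. Within a brick, the blind times form an interval. So for each grid we lose at most $2k$ per brick that contains a blind time.

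For the insurance, split $L$ consecutive moves into $m$ equal pieces, and let $Q$ be the sum of the absolute net changes of the pieces. Then $\mathbf E^\circ Q\ge8km/\sqrt3>4.6km$, and changing one move changes $Q$ by at most 2. By the bounded differences inequality, the payoff $(4km-Q)_+$ has fair price at most $4km\,e^{-cm}$. Its hedge is bounded by 1. Let $A_2$ roll this payoff minus its fair price, at $1/L$ units per step. The fair prices cost at most $e^{-cm}$ per step.

Fix a grid, and divide time into blocks of length $L$. Suppose a block has a last blind time $t$. At most $m+1$ bricks meet the block up to time $t$, so the loss charged to the block is at most $4km$.

Each of the $L$ stretches of $L$ moves ending in $(t-L,t]$ lies inside the window at $t$. The absolute net change of a piece is at most $2k$, plus $k$ for each of the window's bricks completed in it. So $Q\le3km$ on each stretch, and these $L$ contracts pay $A_2$ at least $km$ in total. Each contract is counted by at most two blocks.

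Thus, up to boundary terms, the loss on every grid is at most 8 times the payoffs to $A_2$. The rule $(A_1+8A_2)/9$ has the stated profit. $\square$

### 4.6 Putting the Pieces Together

We now prove the lower bound in Theorem 2. Theorem 1 covers bounded $w$, so we may assume that $w\ge2m_0$ and that $v$ is smaller than a suitable constant. Let $m=\lfloor v^{-1/24}\rfloor$. If $w\le256m$, use $A_{\rm loop}(\lfloor w/2\rfloor)$. Theorem 7 with $\theta=v/2$ gives profit at least $cw^{3/2}v^4-o(1)$.

Otherwise let $K$ be the largest power of two with $256mK^2\le\min(w,v^{-5/3})$. For powers of two $k<K$, put $m_k=\lfloor w/(256k^2)\rfloor\ge m$, and define

$$P_k=P_k(A_{\rm maj}(m_k)),\qquad P_K=P_K(A_{\rm loop}(m)).$$

By safety, all of these are at least $-o(1)$. Apply Lemma 10 to each rule. Since $k^{-1/8}$ is summable over powers of two, a weighted average of the results is a rule with window $w$ and profit at least

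$$c\Big(P_K+\sum_{k<K}k^{-1/8}P_k\Big)-e^{-cm}-o(1).$$

For small $v$, the term $e^{-cm}$ is negligible compared with $v^4$.

Suppose $V^*\ge v$, and let $\delta$ be a small absolute constant. We are done if $P_k\ge\delta^2k^{1/8}w^{1/4}v^2$ for some $k<K$, so assume the contrary.

By Theorem 8, $e_k^2\le10P_k+o(1)$. Since $K\le\sqrt w\le1/v$,

$$\sum_{k<K}\sqrt k\,e_k\le C\delta\,w^{13/32}v+o(1)\le C\delta+o(1).$$

Lemma 9 therefore gives $n_k\le4$ for all $k\le K$ when $T$ is large.

Next apply Theorem 8 at scale $k$ with $\lambda=\delta v(wk)^{1/4}\le1$. Using $v\sqrt w\le1$, we get

$$s_k\le\frac{CP_k}\lambda+\frac{C\lambda}{\sqrt k}\big(w^{-1/4}n_k+w^{1/4}r_k\big)+o(1)\le C\delta k^{-1/8}(v+r_k)+o(1).$$

By Lemma 9, $v+r_{2k}\ge(1-C\delta k^{-1/8})(v+r_k)-o(1)$. As $r_1\ge v$, a small enough $\delta$ ensures $r_K\ge v/2$ for large $T$.

Finally, apply Theorem 7 at scale $K$ with $\theta=Kv/16\le v^{1/6}\le m^{-4}$:

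$$P_K\ge cm^{3/2}\theta^3(r_K-\theta n_K/K)-o(1)\ge c(mK^2)^{3/2}v^4-o(1).$$

By the choice of $K$, the main term is at least $c\min\{w^{3/2}v^4,v^{3/2}\}$, and $v^{3/2}\ge w^{1/4}v^2$. Together with Theorem 6, this proves Theorem 2. $\square$

## 5 Extending the State

Kakade and Kearns also consider biases that depend on auxiliary information, such as the direction of the last move or the highest recent price. Both examples are covered by letting the bias be an arbitrary function $b(p,s)$ of the price and the last $\ell$ moves $s\in\{\pm1\}^\ell$. The informed trader now earns $|b(p_t,s_t)|$ in expectation at step $t$. Fixed rules remain universally profitable, provided their loops restore the whole state.

**Theorem 11** *(Extended State) For every $\ell\ge1$ there are a chart rule $A_\ell$ with window $13\ell+7$ and constants $c_\ell,C_\ell>0$ such that, for all biases $b(p,s)$ and all $T$,*

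$$V(A_\ell,b,T)\ge c_\ell V^*(b,T)^4-C_\ell/T.$$

Proof: The *weight* of a path of $n$ moves is $2^n$ times its probability. Weights multiply under concatenation. Let $\delta(p,s)$ be the maximum of $|\text{weight}-1|$ over paths of at most $6\ell+4$ moves from the state $(p,s)$ to itself.

The move sequences that form such loops depend only on $s$. Whenever the last $\ell$ moves are $s$, start the contract of Lemma 3 for the indicator of each of them. The lemma applies because the whole state is restored. After scaling by a constant depending on $\ell$, this is a chart rule $A_\ell$ with window $\ell+2(6\ell+4)-1$. With $\pi(p,s)$ the expected number of visits to $(p,s)$,

$$V(A_\ell,b,T)\ge c_\ell\bar\delta^{\,2}-C_\ell/T,\qquad\text{where }\ T\bar\delta^{\,2}=\sum_{p,s}\pi(p,s)\,\delta(p,s)^2 .$$

Let $\bar b_p$ be the average of $b(p,\cdot)$ with weights $\pi(p,\cdot)$, or with uniform weights if $p$ is never visited. Let $\bar W,\bar\beta,\bar\omega$ be formed from $\bar b$ and $\pi_p=\sum_s\pi(p,s)$. Identity (4) holds with $\bar b$ in place of $b$. It was the only property of the process used to prove (7), so $\bar\omega^2\ge c\bar\beta^4-C/T$.

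We claim that

$$|b(p,s)-\bar b_p|+|\bar W_p|+|\bar W_{p-1}|\le C\delta(p,s). \tag{11}$$

This gives $\bar\omega\le C\bar\delta$ and $V^*\le\bar\beta+C\min(1,\bar\delta)$, from which the theorem follows.

To prove (11), we may assume $\delta=\delta(p,s)\le1/2$. Write $\approx$ for equality up to a factor $e^{O(\delta)}$. Any state with price $q$ can be joined to any state with price $q'$ in at most $|q-q'|+2\ell$ moves. For each state $z$ with price within $\ell+2$ of $p$, fix a path of at most $3\ell+2$ moves from $z$ to $(p,s)$. It is part of one of our loops, so its weight is positive. Call that weight $1/h(z)$.

Every path of at most $3\ell+2$ moves from $(p,s)$ to $z$ then has weight $\approx h(z)$. Consequently, if $z$ has price within 2 of $p$, any path of at most $\ell$ moves from $z$ to $z'$ has weight $\approx h(z')/h(z)$.

The weights of the $2^\ell$ paths of length $\ell$ from $z$ average to 1. So $h(z)\approx\bar h$, the average of $h$ over their endpoints. These endpoints depend only on the price $q$ of $z$, so we may write $\bar h=\bar h(q)$. Taking paths of one move, we obtain

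$$1\pm b(q,s')\approx\bar h(q\pm1)/\bar h(q)\qquad\text{for }|q-p|\le1\text{ and all }s'.$$

By averaging, the same holds for $1\pm\bar b_q$. Hence $1+b(p,s)\approx1+\bar b_p$, and $1+\bar W_p\approx1\approx1+\bar W_{p-1}$. This is (11). $\square$

The extended model contains the basic one, so Theorem 6 shows that the exponent 4 is optimal here as well.

## References

W. Brock, J. Lakonishok, and B. LeBaron. Simple technical trading rules and the stochastic properties of stock returns. *Journal of Finance*, 47:1731–1764, 1992.

G. Conforti and C. Léonard. Reciprocal classes of random walks on graphs. arXiv:1505.01323, 2015.

T. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1965.

J. Cox, S. Ross, and M. Rubinstein. Option pricing: a simplified approach. *Journal of Financial Economics*, 7:229–263, 1979.

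P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Annals of Probability*, 8:115–130, 1980.

P. J. Fitzsimmons. Markov processes with identical bridges. arXiv:math/9803049, 1998.

S. M. Kakade and M. Kearns. Trading in Markovian price models. In *Conference on Learning Theory*, 2005.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *Advances in Neural Information Processing Systems*, 2011.

M. Lorig, Z. Zhou, and B. Zou. A mathematical analysis of technical analysis. arXiv:1710.09476, 2017.

S. Nison. *Beyond Candlesticks*. Wiley, 1994.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *ACM Symposium on Theory of Computing*, 2018.
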